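# Matching Cover's Universal Portfolio in Linear Time over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Cover's universal portfolio is the benchmark for online portfolio selection with $d$ assets over $T$ rounds, but it is expensive to compute. The known fast algorithms attain its regret at best up to a constant factor, which allows their wealth to be smaller by a factor $T^{\Theta(d)}$. We remove this loss. Given $T$ and $\varepsilon$, our randomized algorithm earns at least $e^{-\varepsilon}$ times the wealth of the universal portfolio, with probability $1-\varepsilon$. The returns may depend on all past portfolios, and the gradients need not be bounded. For the uniform prior the algorithm uses $O(dT)+(d/\varepsilon)^{O(1)}$ arithmetic operations, so over long horizons it costs no more than reading the input, up to a constant factor. For the Dirichlet$(1/2)$ prior, whose regret has the minimax leading constant, the additive term is $(d/\varepsilon)^{O(d)}$. If the returns may also depend on the current portfolio, $O(dT)$ becomes $O(d^2T)$.

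## 1. Introduction

Online portfolio selection (Cover, 1991) is the online convex optimization problem in which a learner picks $w_t$ from the probability simplex $\mathcal W\subset\mathbb R^d$, observes returns $x_t\in\mathbb R_+^d\setminus\{0\}$, and pays $f_t(w_t)=-\ln(w_t^\top x_t)$. Over an interval $I$ of rounds, a fixed portfolio $u$ multiplies its capital by $W_I(u)=\prod_{t\in I}u^\top x_t$. Writing $W_t=W_{[1,t]}$, the regret is

$$\mathrm{Regret}_T=\ln\max_{u\in\mathcal W}W_T(u)-\ln\prod_{t=1}^T w_t^\top x_t .$$

The universal portfolio with prior $\pi$ has wealth $U_t=\int W_t\,d\pi$. Cover and Ordentlich (1996) show that

$$\max_u W_t(u)\le (t+1)^{d-1}U_t\qquad\text{and}\qquad \max_u W_t(u)\le 2(t+1)^{(d-1)/2}U_t \tag{1}$$

for the uniform and the Dirichlet$(1/2,\dots,1/2)$ prior, respectively. The exponent $(d-1)/2$ is optimal (Ordentlich and Cover, 1998). For the uniform prior, Kalai and Vempala (2002) earn nearly $U_T$ with high probability by sampling, but their run-time is a polynomial of high degree in $T$.

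Van Erven et al. (2020) proposed follow-the-regularized-leader (FTRL) with the log barrier as a faster candidate. They bounded its regret by $O(\sqrt{dT\ln T})$ or $O(d\ln^{d+1}T)$, depending on the tuning, and asked whether it is $O(d\ln T)$. Zimmert et al. (2022) showed that it is not. Jézéquel et al. (2022) reached this order by adding a volumetric barrier, and Jouanne et al. (2026) reached it at a cost per round independent of $T$. As Table 1 shows, all these methods give up at least a constant factor in the regret, that is, in the exponent of the wealth. An exception is the case $d=2$, for which Jouanne et al. report a recent method that computes Cover's portfolios in nearly linear time.

**Table 1:** Guarantees without bounded gradients. Starred rows are randomized, and nearly match the wealth of a universal portfolio on each sequence.

| Method | Regret | Total run-time | References |
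|---|---|---|---|
| Sampled universal portfolio* | $(d-1)\ln(T+1)+\varepsilon$ | $(dT/\varepsilon)^{O(1)}$ | Kalai and Vempala (2002) |
| Soft-Bayes | $O(\sqrt{dT\ln d})$ | $O(dT)$ | Orseau et al. (2017) |
| Log-barrier FTRL | $O(d\ln^{d+1}T)$ | $O(d^2T^2)$ | Van Erven et al. (2020) |
| BISONS | $O(d^2\ln^2T)$ | $\tilde O(d^{O(1)}T)$ | Zimmert et al. (2022) |
| VB-FTRL | $O(d\ln(T+d))$ | $\tilde O(d^2T(T+d))$ | Jézéquel et al. (2022) |
| Compressed surrogates | $209\,d\ln T+O(d\ln d)$ | $O(d^5T)$ | Jouanne et al. (2026) |
| Uniform prior* | $(d-1)\ln(T+1)+\varepsilon$ | $O(dT)+(d/\varepsilon)^{O(1)}$ | Theorem 1 |
| Dirichlet$(1/2)$ prior* | $\frac{d-1}2\ln(T+1)+\ln2+\varepsilon$ | $O(dT)+(d/\varepsilon)^{O(d)}$ | Theorem 1 |

We show that over long horizons the guarantee of the first row is available at the cost of the second. Run-time counts operations on real numbers, including square roots, logarithms, exponentials and random draws.

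**Theorem 1** *Let $\pi$ be the uniform or the Dirichlet$(1/2,\dots,1/2)$ prior. There is a randomized algorithm that, given $d,T\ge2$ and $\varepsilon\in(0,1)$, has the following property. If each $x_t$ is chosen as a function of $w_1,\dots,w_{t-1}$, then with probability at least $1-\varepsilon$,*

$$\prod_{s=1}^t w_s^\top x_s\ \ge\ e^{-\varepsilon}\,U_t\qquad\text{for all }t\le T.$$

*Its run-time is $O(dT)+(d/\varepsilon)^{O(1)}$ for the uniform prior and $O(dT)+(d/\varepsilon)^{O(d)}$ for the Dirichlet prior. If $x_t$ may also depend on $w_t$, the same holds for a variant with $O(d^2T)$ in place of $O(dT)$.*

The last two rows of Table 1 follow from (1). Any data-dependent bound for the universal portfolio transfers in the same way, at an additive cost $\varepsilon$. The exponents in the additive run-time terms are large and we have not optimized them. The theorem therefore concerns long horizons, and we make no claim of practicality.

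The proof rests on two side bets, each made with an $\varepsilon$ fraction of the capital. The first takes care of every portfolio that does badly on some interval. Such portfolios can then be discarded, and on the rest the market has a short summary. The second bets on momentum, and wins if the posterior moves too often. Until it wins, we need to sample from the posterior only polylogarithmically often in $T$. In between, we follow the posterior mean by looking at one random sample per round.

Several ingredients have precedents. Luo et al. (2018), Zimmert et al. (2022) and Jouanne et al. (2026) pay for forgetting the past with negative regret, and Mhammedi and Rakhlin (2022) use regret on intervals for portfolio selection. Jouanne et al. summarize the past by a quadratic and a few exact rounds. Our shrinking region resembles the focus region of Bubeck et al. (2017). Betting on momentum to restrict a price path appears in Vovk and Shafer (2003), and screening rows by a hidden random projection in Jiang et al. (2023). The contribution here is a scheme whose errors add up to $\varepsilon$, instead of a multiple of the regret, at amortized cost $O(d)$.

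## 2. Technical Discussion

Let $n=d-1$ and let $\|\cdot\|$ be the Euclidean norm (the Frobenius norm for matrices). Normalize volume so that $\mathrm{vol}(\mathcal W)=1$. We write $\mathrm{poly}$ for any quantity bounded by a fixed polynomial in $d$, $\ln T$ and $1/\varepsilon$. Constants in $O(\cdot)$ are absolute. It suffices to prove Theorem 1 for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$. We use three known results.

**(F1)** There is a deterministic portfolio algorithm whose cost per round, and whose regret on every sequence of at most $T$ rounds, are polynomial in $d$ and $\ln T$. Theorem 1.6 of Jouanne et al. (2026) gives cost $O(d^3)$ and regret $O(d^2\ln T)$. BISONS (Zimmert et al., 2022) also qualifies.

**(F2)** *Shallow cuts* (Grötschel et al., 1988, Section 3.3). Let $E=\{c+Fy:\|y\|\le1\}$ be an $n$-dimensional ellipsoid. Suppose the interior of a halfspace misses some point $c+Fy$ with $\|y\|\le1/(2n)$. Then $n^{O(1)}$ operations give an ellipsoid that contains the part of $E$ in the halfspace and has volume at most $e^{-\Omega(1/n)}\mathrm{vol}(E)$.

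**(F3)** *Log-concave sampling and integration* (Lovász and Vempala, 2006). Let $K$ be a convex body between the balls of radii $r$ and $1$ around $0\in\mathbb R^n$. Let $h$ be concave on $K$, with $\sup_Kh-\inf_{\|y\|\le r}h(y)\le L$. One can sample from the density proportional to $e^h$ on $K$ within total variation $\sigma$. One can also estimate $\int_Ke^h$ within a factor $1\pm\sigma$, with probability $1-\sigma$. The number of operations, membership tests and evaluations of $h$ is polynomial in $n,1/r,L,1/\sigma$.

Both priors have a density with respect to $\mathrm{vol}$ that is at least $d^{-O(d)}$ and, by the Dirichlet integral, has $L^{3/2}$ norm at most $d^{O(d)}$. Hölder's inequality gives

$$\pi(A)\le d^{O(d)}\,\mathrm{vol}(A)^{1/3}\qquad\text{for measurable }A\subseteq\mathcal W. \tag{2}$$

### 2.1. A Safety Strategy

We begin with a cheap strategy that has crude regret on every interval. Its first step is the standard combination of dyadic restarts and fixed share (Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009).

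**Lemma 2** *There are a known $\rho=\mathrm{poly}$ and a deterministic strategy $s_1,\dots,s_T$ with run-time $O(dT)+\mathrm{poly}$ such that $\prod_{t\in I}s_t^\top x_t\ge e^{-\rho}W_I(u)$ for all intervals $I\subseteq[1,T]$ and all $u\in\mathcal W$.*

**Proof** Let $\rho_0$ be the regret bound in (F1), and keep $k=\lfloor\log_2T\rfloor+2$ accounts. One plays the uniform portfolio. For $\ell=0,\dots,k-2$, another runs (F1) and restarts it every $2^\ell$ rounds. Before each round, take a fraction $1/T$ from every account and share it equally among the accounts.

The combined portfolio has all weights at least $1/(dkT)$. Over a dyadic interval $I$, the total capital grows by a factor of at least $e^{-\rho_0}W_I(u)/(4kT)$. Every interval splits into at most $2k$ dyadic ones, so the regret on any interval is at most $\rho_1=2k(\rho_0+\ln(4kT))$. Let the integer $B=\mathrm{poly}$ bound the cost per round.

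Now hold each portfolio $s$ of this strategy for a batch of $B$ rounds. Then feed the strategy the single vector $\bar x=\frac1B\sum_t x_t/(s^\top x_t)$. Since $s^\top\bar x=1$, Jensen's inequality gives

$$\sum_{t\in\text{batch}}\ln\frac{u^\top x_t}{s^\top x_t}\le B\ln\frac{u^\top\bar x}{s^\top\bar x}.$$

An interval consists of whole batches and at most $2B$ further rounds. Hence $\rho=B\rho_1+2B\ln(dkT)$ suffices, and the amortized cost is $O(d)$ per round. ∎

Let $A_t$ be the wealth of this strategy, and put $D=3\rho+\ln(1/\varepsilon)$. Call $u$ *beaten* by time $t$ if $W_I(u)\le e^{-D}W_I(c)$ for some interval $I\subseteq[1,t]$ and some $c\in\mathcal W$. Applying Lemma 2 with $c$ on $I$, and with $u$ before and after $I$, gives

$$\varepsilon A_t\ge W_t(u)\qquad\text{for every }u\text{ beaten by time }t. \tag{3}$$

### 2.2. Bounding the Local Norms by Discarding Portfolios

Van Erven et al. (2020) identify the sum of squared local norms of the gradients as the main obstacle. We control such a sum by measuring the gradients on a region from which beaten portfolios are removed.

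**The region.** We maintain a polytope $K\subseteq\mathcal W$ and an ellipsoid $E=\{c+Fy:\|y\|\le1\}\supseteq K$ in the affine hull of $\mathcal W$. We identify $y\in\mathbb R^n$ with $c+Fy$. Initially $K=\mathcal W$, and $E$ is the unit ball around the uniform portfolio.

The pair $(K,E)$ is *rounded* if all the points $y=\pm e_j/(2n)$ lie in $K$. While one of them does not, we replace $E$ by applying (F2) to a constraint of $K$ that it violates.

By (1) and (2), we can fix $\omega=e^{-\mathrm{poly}}$ such that

$$\mathrm{vol}(K)\le\omega\quad\Longrightarrow\quad\int_KW_t\,d\pi\le\varepsilon U_t\ \text{ for all }t\le T. \tag{4}$$

The procedure stops for good once $\mathrm{vol}(E)\le\omega$.

Time is divided into *phases*. During a phase, $(K,E)$ is fixed and rounded. Each phase ends with an application of (F2), followed by rounding. The initial volume is $d^{O(d)}$, so a known $N=\mathrm{poly}$ bounds both the number of cuts and the number of phases.

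Within a phase, put

$$g_t=\frac{F^\top x_t}{c^\top x_t}=-F^\top\nabla f_t(c),\qquad\text{so that}\qquad (c+Fy)^\top x_t=(c^\top x_t)(1+g_t^\top y).$$

We have $1+g_t^\top y\ge0$ on $K$, so roundedness gives $\|g_t\|\le2n^{3/2}$. The log-wealth of $y$ relative to $c$ is $\Lambda(y)=\sum_t\ln(1+g_t^\top y)$, summed over the phase so far.

**The summary.** Let $\sigma\in(0,1)$ be an accuracy with $1/\sigma=\mathrm{poly}$, to be chosen later. Set

$$\Gamma=40d^3(D+2),\qquad \tau=\frac{\sigma\varepsilon}{2d\,\Gamma N^2}.$$

Neither $N$ nor $\Gamma$ depends on $\sigma$. Round $t$ is *large* if $\|g_t\|>\tau$, and *small* otherwise. Until Section 2.6 we assume that large rounds are recognized for free.

A phase is divided into *blocks*. A block ends after $d$ rounds or with a large round, whichever comes first. At the end of each block we update the concave function

$$\hat\Lambda(y)=\sum_{t\text{ large}}\ln(1+g_t^\top y)+\sum_{t\text{ small}}g_t^\top y-\tfrac12y^\top\hat Qy .$$

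Here $\hat Q$ estimates $Q=\sum_{t\text{ small}}g_tg_t^\top$, and starts each phase at $0$. If the block has $k\ge1$ small rounds, we draw one of them uniformly and add $k\,g_tg_t^\top$ to $\hat Q$.

The phase ends at the first block end at which $\hat\Lambda(p)\le-D-1$ for one of the *test points* $p=\pm e_j/(4n)$. We then intersect $K$ with the halfspace $\nabla\hat\Lambda(p)^\top(y-p)\ge0$ and apply (F2) to this halfspace. The gradient is nonzero because $\hat\Lambda(0)=0>\hat\Lambda(p)$.

**Lemma 3** *With probability at least $1-\varepsilon$, the following hold in every phase.*

*(a) At every block end, $\|\hat Q-Q\|\le\sigma/N$, and $\Lambda-\sigma/N\le\hat\Lambda\le\Lambda+\sigma/N$ on $K$.*

*(b) At all times, the sums over the phase satisfy $\sum_t\|g_t\|^2\le\Gamma$ and $\|\sum_tg_t\|\le\Gamma$.*

*(c) Every portfolio removed from $K$ is beaten.*

**Proof** Suppose that the phase has just begun, or that (a) holds at a block end and the phase continues. Then $\Lambda(p)\ge-D-2$ at all test points. We have

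$$\Lambda(p)+\Lambda(-p)=\sum_t\ln\big(1-(g_t^\top p)^2\big)\le-\sum_t(g_t^\top p)^2,\qquad \Lambda(p)\le p^\top\sum_tg_t .$$

Hence $\sum_t\|g_t\|^2\le32n^3(D+2)$ and $\|\sum_tg_t\|\le4n^{3/2}(D+2)$. The next block adds at most $d\tau^2+4n^3$ to the first quantity and $d\tau+2n^{3/2}$ to the second. So (b) holds up to and including the first block at whose end (a) fails.

Stop the process at that block. The matrices $\hat Q-Q$ form a martingale over blocks, since each draw is made after the returns of its block are fixed. The conditional second moment of an increment is at most $k\sum\|g_t\|^4\le d\tau^2\sum\|g_t\|^2$, summed over the small rounds of the block. By Doob's inequality, $\|\hat Q-Q\|$ ever exceeds $\sigma/N$ with probability at most $d\tau^2\Gamma N^2/\sigma^2\le\varepsilon/N$.

Otherwise, we use $|\ln(1+z)-z+z^2/2|\le|z|^3$ for $|z|\le1/2$. The error of $\hat\Lambda$ on $K$ is then at most $\sigma/(2N)+\tau\Gamma\le\sigma/N$, so (a) never fails. A union bound over the phases proves (a) and (b).

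Finally, a removed point $y$ has $\hat\Lambda(y)\le\hat\Lambda(p)\le-D-1$ by concavity. Thus $\Lambda(y)\le-D$, which proves (c). ∎

### 2.3. Sampling from the Summary

The *posterior* $P$ at time $t$ is the distribution on $K$ proportional to $W_t\,d\pi$.

**Lemma 4** *Let $t$ be $0$ or a block end. Suppose that the conclusions of Lemma 3 hold so far, and that $(K,E)$ is rounded with $\mathrm{vol}(E)>\omega$. Then we can sample from $P$ within total variation $O(\sigma)$. The cost is $\mathrm{poly}$ for the uniform prior and $\mathrm{poly}^d$ for the Dirichlet prior.*

**Proof** Let $h$ be the sum of the summaries $\hat\Lambda$ of all phases so far, as functions of the portfolio. Since $K$ only shrinks, $h$ differs from $\ln W_t$ on $K$ by a constant plus an error of at most $\sigma$. It therefore suffices to sample from $e^h\,d\pi$ on $K$.

The function $h$ is a concave quadratic plus at most $N\Gamma/\tau^2$ logarithms of affine functions that are nonnegative on $\mathcal W$. The quadratic is bounded in absolute value by $\mathrm{poly}$ on $K$. Indeed, in each phase $\hat Q\preceq dQ$, and the small $g_t$ sum to a vector of norm at most $\Gamma+\Gamma/\tau$.

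Consider any rounded pair $(K',E')$ with $K'\subseteq K$, in its own coordinates, and put $r=1/(4n^{3/2})$. Each of the affine functions is at most $1+2n^{3/2}$ times its central value on $K'$. On the ball of radius $r$, which lies in $K'$, it is at least half its central value. So (F3) applies to $h$ on $K'$ with $L=\mathrm{poly}$. Taking $K'=K$ settles the uniform prior.

For the Dirichlet prior, the ball of radius $r$ in $K$ has volume at least $\omega r^n$. Hence $\int_Ke^h\,d\pi\ge e^{-\mathrm{poly}}\sup_Ke^h$. By (2), there is an $\omega'=e^{-\mathrm{poly}}$ such that deleting a set of volume $\omega'$ changes the distribution by at most $\sigma$.

Delete the portfolios with a weight below $2^{-k}$, where $k=\mathrm{poly}$ makes their volume at most $\omega'/2$. Cover the rest by $k^d$ dyadic boxes. On each box the prior density varies by a factor of at most $2^{d/2}$. Run the rounding procedure on the intersection of $K$ with each box. It either rounds this piece, or certifies that its volume is at most $\omega'/(2k^d)$, in which case we delete it.

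On the remaining pieces, apply (F3) with accuracy $\sigma/(2k)^d$. This lets us sample from $e^h$ times a piecewise constant upper bound on the prior density, within total variation $O(\sigma2^{-d})$. Rejection sampling corrects for the upper bound, with acceptance probability at least $2^{-d/2}$. We stop it after $2^d\lceil\ln(1/\sigma)\rceil$ attempts. The total error is $O(\sigma)$ and the cost is $\mathrm{poly}^d$. ∎

### 2.4. Following a Mixture with One Particle per Round

Let $\eta>0$ be below a sufficiently small absolute constant. Put $\delta=\eta^3$, and assume $\sigma\le\delta/(4d)$.

We group the blocks of a phase into *epochs*. Write $S=\sum_tg_t$ and $q=\sum_t\|g_t\|^2$ for the sums over the epoch so far. Let $\hat q$ be the increase of $\operatorname{tr}\hat Q+\sum_{t\text{ large}}\|g_t\|^2$ during the epoch. The epoch ends at the first block end at which $\|S\|\ge\delta$, or $\hat q\ge\delta$, or the phase ends.

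On the event of Lemma 3, we have $|\hat q-q|\le2\sqrt n\,\sigma\le\delta/2$ at block ends. Only the last round of a block can be large, so

$$\|S\|\le2\delta\quad\text{and}\quad q\le2\delta\qquad\text{at the start of every round of the epoch.} \tag{5}$$

At the start of an epoch, fix *particles* $y_1,\dots,y_M\in K$, with empirical mean $\hat m$ and covariance $\hat\Sigma$. In round $t$, let $S_{t-1}$ be the current value of $S$. Draw a fresh uniform index $J$ and play

$$z_t=\hat m+a_t(y_J-\hat m),\qquad a_t=4\delta+(y_J-\hat m)^\top S_{t-1}. \tag{6}$$

By (5), $a_t\in[0,8\delta]$. Hence $z_t\in K$ and $\|z_t-\hat m\|\le16\delta$.

The offset $4\delta$ does not affect the mean of $z_t$ over $J$, which is $\hat m+\hat\Sigma S_{t-1}$. Define

$$\xi_t=g_t^\top(z_t-\hat m-\hat\Sigma S_{t-1})\,\mathbf 1\{\|g_t\|\le\eta\}.$$

Since $x_t$ does not depend on $J$, these are martingale differences. Given the past and $x_t$, the variance of $\xi_t$ is at most $256\delta^2\|g_t\|^2$.

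**Lemma 5** *Assume (5). Consider an epoch, or an initial segment of one, and put $G=\sum_t\big(\ln(1+g_t^\top z_t)-\xi_t\big)$.*

*(a) Let $P$ be a distribution on $K$ and let $\theta\in(0,1/2]$. Suppose $y_j=(1-\theta)y_j'$, where the points $y_j'\in K$ have empirical first and second moments within $\theta/(2d^2)$ of those of $P$. Then*

$$G\ge\ln\mathbb E_{y\sim P}\prod_t(1+g_t^\top y)-O(\eta)(\|S\|^2+q)-O(\theta).$$

*(b) If the particles are the $2n$ points $\pm e_j/(2n)$, then $G\ge\|S\|^2/(8n^3)-q$.*

**Proof** Let $m$ and $\Sigma$ be the mean and covariance of $P$. By (5), every round except possibly the last has $\|g_t\|\le4\delta\le\eta$.

*Case 1: the last round also has $\|g_t\|\le\eta$.* Then $\|S\|\le2\eta$ and $q\le\eta$. Taylor's formula gives

$$\ln(1+g_t^\top z_t)-\xi_t=g_t^\top\hat m+g_t^\top\hat\Sigma S_{t-1}-\tfrac12(g_t^\top\hat m)^2+O(\eta\|g_t\|^2).$$

Put $V=\sum_tg_tg_t^\top$. Since $2\sum_tg_t^\top\hat\Sigma S_{t-1}=S^\top\hat\Sigma S-\operatorname{tr}(V\hat\Sigma)$, summing yields

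$$G=S^\top\hat m+\tfrac12S^\top\hat\Sigma S-\tfrac12\operatorname{tr}\big(V(\hat\Sigma+\hat m\hat m^\top)\big)+O(\eta q). \tag{7}$$

Part (b) follows, because there $\hat m=0$ and $\hat\Sigma=I/(4n^3)$.

For (a), we have $\sum_t\ln(1+g_t^\top y)=S^\top y-\frac12y^\top Vy+O(\eta q)$ on the unit ball. Exponentiating,

$$\prod_t(1+g_t^\top y)=1+S^\top y+\tfrac12(S^\top y)^2-\tfrac12y^\top Vy+O(\eta)(\|S\|^2+q).$$

Taking the expectation and then the logarithm gives

$$\ln\mathbb E_P\prod_t(1+g_t^\top y)=S^\top m+\tfrac12S^\top\Sigma S-\tfrac12\operatorname{tr}\big(V(\Sigma+mm^\top)\big)+O(\eta)(\|S\|^2+q).$$

The moments here and in (7) differ by $O(\theta)$, which proves (a).

*Case 2: the last vector $g$ has $\|g\|>\eta$.* Then $\delta\le\eta q$. By (5) and (7), the earlier rounds contribute $O(\delta)$ to $G$ in absolute value. Their product $\prod(1+g_t^\top y)$ is at most $e^{2\delta}$ on $K$. Since $1+g^\top y\ge0$ on $K$, we obtain, for the last play $z$,

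$$\mathbb E_P\prod_t(1+g_t^\top y)\le e^{2\delta}(1+g^\top m),\qquad 1+g^\top z\ge(1-8\delta)(1+g^\top\hat m).$$

In (a), the bound $\|g\|\le2d^2$ gives

$$1+g^\top\hat m\ge\theta+(1-\theta)(1+g^\top m)-\|g\|\frac{\theta}{2d^2}\ge(1-\theta)(1+g^\top m).$$

The total loss is thus $O(\delta+\theta)=O(\eta q+\theta)$.

In (b), $\hat m=0$ gives $G\ge-O(\delta)\ge-q/2$. This suffices, since $\|S\|^2\le(2\delta+\|g\|)^2\le4q$. ∎

### 2.5. The Algorithm and Its Wealth

Let $c_0>0$ be a sufficiently small absolute constant. Choose, in this order,

$$H=8n^3(2N\Gamma+D+1),\qquad \eta=\frac{c_0\varepsilon}{H},\qquad N'=N+\frac{2H}{\delta^2}+\frac{2N\Gamma}{\delta}+1,$$

$$\theta=\frac{\varepsilon}{N'},\qquad \sigma=\frac{c_0\theta}{d^2},\qquad M=\Big\lceil\frac{2N'}{\varepsilon\sigma^2}\Big\rceil .$$

All of these and their reciprocals are $\mathrm{poly}$, and $\sigma\le\delta/(4d)$. The algorithm keeps three accounts, and plays the capital-weighted average of their portfolios.

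1. The *safety account* starts with $\varepsilon$ and follows Lemma 2.
2. The *momentum account* starts with $\varepsilon$ and follows (6) with the particles $\pm e_j/(2n)$.
3. The *main account* starts with $1-2\varepsilon$. At the start of each epoch it draws $M$ independent samples $y'_j$ by Lemma 4. It then follows (6) with the particles $(1-\theta)y'_j$.

The algorithm *retires* if $\mathrm{vol}(E)\le\omega$, or if the sum of $\|S\|^2$ over all completed epochs reaches $H$. From then on $K$ is frozen, and all accounts follow the safety strategy.

**The good event.** Work on the event of Lemma 3. Each epoch has $\|S\|^2\le(2\delta+2n^{3/2})^2\le H$. Up to retirement, the sums over all epochs, including an unfinished one, therefore satisfy

$$\sum\|S\|^2\le2H,\qquad\sum q\le N\Gamma\le H. \tag{8}$$

A completed epoch ends a phase, or has $\|S\|\ge\delta$, or has $q\ge\delta/2$. So there are at most $N'$ epochs.

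In each epoch, Chebyshev's inequality shows that the empirical first and second moments of the samples are within $\sigma$ of their expectations, except with probability $2/(M\sigma^2)\le\varepsilon/N'$. They are then within $O(\sigma)\le\theta/(2d^2)$ of the moments of the posterior. Thus the hypothesis of Lemma 5(a) holds in all epochs, except with probability $\varepsilon$.

For each of the last two accounts, stop the martingale $\sum_t\xi_t$ just before the total of $\|g_t\|^2$ would exceed $N\Gamma$. By (8), this has no effect on the event of Lemma 3. By Doob's inequality, $|\sum_t\xi_t|\le\varepsilon$ at all times, except with probability $256\delta^2N\Gamma/\varepsilon^2\le\varepsilon$.

All these events hold together with probability $1-O(\varepsilon)$, and we assume them from now on.

**Before retirement.** Let $Z_t=\prod_{s\le t}c^\top x_s$, where each round uses the center of its own phase. Let $t$ lie in an epoch that starts after round $t'$, with posterior $P$. Then

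$$\frac{\int_KW_t\,d\pi}{\int_KW_{t'}\,d\pi}=\frac{Z_t}{Z_{t'}}\ \mathbb E_P\prod_{t'<s\le t}(1+g_s^\top y).$$

Over the same rounds, the main account grows by $(Z_t/Z_{t'})\prod_s(1+g_s^\top z_s)$. Between epochs, shrinking $K$ only decreases the integral. Telescoping Lemma 5(a) and using (8), we find that the main account holds at least

$$(1-2\varepsilon)\,e^{-O(\eta H+\theta N'+\varepsilon)}\int_KW_t\,d\pi\ \ge\ e^{-O(\varepsilon)}\int_KW_t\,d\pi .$$

By Lemma 3(c) and (3), the safety account holds at least $\int_{\mathcal W\setminus K}W_t\,d\pi$. The total is at least $e^{-O(\varepsilon)}U_t$.

**After retirement.** The bound for the safety account remains valid. If the algorithm retired because $\mathrm{vol}(E)\le\omega$, then by (4) this account alone holds at least $(1-\varepsilon)U_t$.

Otherwise it retired at a time $t'$ with $\sum\|S\|^2\ge H$. By Lemma 5(b), the momentum account then holds at least

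$$\varepsilon Z_{t'}\exp\Big(\frac H{8n^3}-N\Gamma-1\Big)=\varepsilon Z_{t'}e^{N\Gamma+D}\ge e^{\rho}Z_{t'}e^{N\Gamma}.$$

In each phase, Lemma 3(b) gives $\Lambda(y)\le y^\top\sum_tg_t\le\Gamma$ on $K$. Hence $W_{t'}(u)\le Z_{t'}e^{N\Gamma}$ for all $u\in K$. By Lemma 2, the momentum account therefore holds at least $W_t(u)$ for all $u\in K$ and all $t\ge t'$. Together with the safety account, this is at least $U_t$.

### 2.6. Run-time

**Recognizing large rounds.** Computing $g_t$ costs $O(d^2)$, so we cannot do it in every round. Draw one standard Gaussian vector $\zeta\in\mathbb R^n$, and compute $F\zeta$ at the start of each phase. Then $\zeta^\top g_t=(F\zeta)^\top x_t/(c^\top x_t)$ costs $O(d)$. We compute $g_t$ and test it exactly if

$$|\zeta^\top g_t|\ge\tau':=\frac{\varepsilon\tau^3}{N\Gamma}.$$

Otherwise we declare the round small.

Consider the ideal run analysed so far, which is independent of $\zeta$, and condition on it. On its good event there are at most $N\Gamma/\tau^2$ large rounds. Each would be missed with probability at most $\tau'/\tau$, so none is missed, except with probability $\varepsilon$. In that case induction over the rounds shows that the actual run coincides with the ideal one, including the responses of the market.

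The expected number of exact tests along the ideal run is at most $\sum_t\|g_t\|^2/\tau'^2\le N\Gamma/\tau'^2$. By Markov's inequality their number is $\mathrm{poly}$, except with probability $\varepsilon$.

**Counting operations.** We store the particles as portfolios $u_j=c+Fy_j$, together with their mean $\bar u$. We also keep the sum $X=\sum_tx_t/(c^\top x_t)$ over the epoch. Since $(y_J-\hat m)^\top S=(u_J-\bar u)^\top X$, rule (6) costs $O(d)$ per round.

There are at most $T/d+N\Gamma/\tau^2+1$ blocks. At the end of each, $O(1)$ multiplications by $F^\top$ give $S$, the sum of the small $g_t$, and the sampled $g_t$. Updating $\hat Q$ and the values of $\hat\Lambda$ at the test points also costs $O(d^2)$. All blocks together thus cost $O(dT)+\mathrm{poly}$, as does the safety strategy.

The remaining work consists of at most $N$ cuts and $MN'$ calls to Lemma 4. The total is $O(dT)+\mathrm{poly}$ for the uniform prior and $O(dT)+\mathrm{poly}^d$ for the Dirichlet prior. The inequalities $(\ln T)^k\le(2k)^k\sqrt T$ and $b\sqrt T\le T+b^2$ turn these into the bounds of Theorem 1.

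To make the run-time bounds hold surely, we let the algorithm retire if it exceeds them, meets an undefined operation, or finds $a_t\notin[0,1]$. None of this happens on the good event.

**Returns that depend on the current portfolio.** Replace (6) by its mean $z_t=\hat m+\hat\Sigma S_{t-1}$, which costs $O(d^2)$ per round. This is an average of points of the form (6). It still lies in $K$, lies within $16\delta$ of $\hat m$, and satisfies $1+g^\top z_t\ge(1-8\delta)(1+g^\top\hat m)$. So Lemma 5 holds with $\xi_t=0$. The martingale property of $\xi_t$ was the only place where we used that $x_t$ does not depend on $w_t$. This completes the proof of Theorem 1. ∎
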